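# Cross-point leakage and parameter-uniform accuracy in composite Discontinuous Galerkin discretizations of planar multicompartment problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems are as insensitive to the conductivities and the time step as their preconditioners. We study the elliptic problem of one time step, for planar polygonal cells with scalar conductivities. For standard elements the answer is negative. We derive a formula for the conductance of a periodic checkerboard of rectangular cells, covering both the continuous problem and bilinear elements on square meshes with at least eight elements per side. It holds up to constant factors for all coefficients, and is asymptotically exact at high contrast for fine meshes and small membrane resistance. It shows that the discretization places a spurious junction of width $h/\sqrt{12}$ at every cross point, so that the relative error is unbounded on each fixed mesh. We also construct a composite space for general polygonal tissues that converges at first order for edgewise $H^1$ data, uniformly in the conductivities and the time step. Its dimension depends on these parameters only through a doubly logarithmic term.

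## 1 Introduction

This work examines the accuracy of composite Discontinuous Galerkin (DG) discretizations near the points where several compartments meet. The main application is the Extracellular-Membrane-Intracellular (EMI) model of cardiac tissue. Each cell carries its own finite element space, and adjacent cells interact through an integral of the potential jump over their common boundary.

Several solvers are available for these discretizations. Huynh, Pavarino and Scacchi [1] proposed a generalized Dryja-Smith-Widlund (GDSW) preconditioner. One of their tests arranges two conductivities in a checkerboard, and the iteration counts hardly change as their ratio falls to $10^{-4}$. Nonoverlapping preconditioners are analyzed in [2, 3] and, for mixed elements, in [4]. Discretization errors are studied in [5, 6]. To our knowledge, no existing EMI error bound at cross points is uniform in the conductivities.

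The checkerboard test raises a question about the discretization itself. Two well-conducting cells touch only at a vertex, and a point carries no membrane current. Each discrete cell, however, has a vertex unknown that enters the jump integrals on two edges. *Does the discrete tissue conduct like the continuous one?*

Without membranes, a square checkerboard with conductivities $\sigma^\star\le\sigma$ has effective conductivity $\sqrt{\sigma\sigma^\star}$, by the Keller-Dykhne formula [7, 8]. At high contrast Keller [9] traced this value to the corners, and our corner analysis builds on his. The associated singularities [10] are a known obstacle to robust finite element approximation [11]. They have been treated with integral equations [12] and auxiliary mappings [13]. For resistive interfaces there are variational bounds [14] and results on the limit of small resistance [15]. We know of no corresponding checkerboard formula.

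We answer the question in two parts. Let $C_m$ be the membrane capacitance, $\tau$ the time step, $H$ the cell size and $\ell=\tau\sigma^\star/C_m$. For a periodic checkerboard of rectangles, we prove that the conductance per cell is
$$\Sigma=\sqrt{\sigma\sigma^\star}\,\tanh\Big(\frac4\pi\sqrt{\frac{\sigma^\star}{\sigma}}\,\log\Big(1+\frac H\ell\Big)\Big)+O(\sigma^\star).$$
Bilinear elements on squares of side $h\le H/8$ give instead, up to constant factors,
$$\Sigma+\min\Big\{\frac{C_mh}{\tau},\ \frac{\sigma}{\log(1+H/h)}\Big\}.$$
The constants depend only on the aspect ratio of the cells. The second term persists when the poorly conducting cells become insulators.

We also show how to recover uniform accuracy on polygonal tissues with arbitrary positive conductivities. For edgewise $H^1$ data, a space built in log-polar coordinates has energy error $O(\mu)$, where $\mu$ is the relative mesh size. It uses $O(\mu^{-2})$ unknowns per vertex, plus $O(\mu^{-1})$ times a double logarithm of the parameters.

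Section 2 states the problem. Section 3 introduces the new space and the regularity estimates behind it, and Section 4 proves the error bound. Section 5 treats the checkerboard, and Section 6 collects the conclusions.

## 2 A planar multicompartment problem

**The continuous model.** Let $\Omega$ be a connected Lipschitz polygon or a flat torus, partitioned into Lipschitz polygons $\Omega_0,\dots,\Omega_N$ with constant conductivities $\sigma_i>0$. The *vertices* are the corners of these polygons and the endpoints of their common segments. They divide the boundaries into straight *sides*. A side shared by two compartments is an *edge*, and $\Gamma$ is the union of the edges.

On an edge with normal $n$ pointing from $\Omega_i$ to $\Omega_j$, set $[u]=u_i-u_j$. The model of [1], with reaction term $F$, is
$$\Delta u_i=0\ \text{ in }\Omega_i,\qquad -\sigma_i\partial_nu_i=-\sigma_j\partial_nu_j=C_m\partial_t[u]+F([u])\ \text{ on }\Gamma, \tag{1}$$
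with no flux through $\partial\Omega$.

**One time step.** Treat the diffusion implicitly and the reaction explicitly, and put
$$\beta=C_m/\tau,\qquad f=[u^{\rm old}]-\tau F([u^{\rm old}])/C_m.$$
The new potential $u\in V=\prod_iH^1(\Omega_i)$, unique up to a constant, satisfies
$$\mathcal E(u,\phi):=\sum_i\sigma_i\int_{\Omega_i}\nabla u_i\cdot\nabla\phi_i+\beta\int_\Gamma[u][\phi]=\beta\int_\Gamma f[\phi]\qquad\forall\phi\in V. \tag{2}$$
Here $\tau\mathcal E$ is the form denoted by $d$ in [1], and we write $\mathcal E(v)=\mathcal E(v,v)$. Equivalently, $u$ minimizes
$$\mathcal P(v)=\sum_i\sigma_i|v_i|^2_{H^1(\Omega_i)}+\beta\|[v]-f\|^2_{L^2(\Gamma)}.$$
We assume $f\in H^1(E)$ on each edge $E$, with tangential derivative $f'$. No compatibility is required at the vertices.

**Discretization in space.** The standard space $V^h\subset V$ consists of linear or bilinear elements in each compartment, on shape-regular meshes that match across $\Gamma$. For any finite-dimensional $W\subset V$, the Galerkin solution $u_W$ satisfies
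$$\mathcal P(u_W)-\mathcal P(u)=\mathcal E(u-u_W)=\min_{v\in W}\mathcal E(u-v). \tag{3}$$

**Remark 1.** Steady conduction through linear gap junctions also has the form (2), with $\beta$ the junction conductance. All our results apply to that case.

## 3 A composite space adapted to the cross points

**Geometric assumption (G).** There are $R>0$ and $c_0\in(0,1/8]$ with the following properties.

- The discs $B_{3R}(x)$ around the vertices $x$ are disjoint. In each of them the compartments are sectors with apex $x$ and opening at least $c_0$.
- A disc of radius $c_0R$, centred at distance at least $R/4$ from all vertices, meets at most one side.

Every fixed partition satisfies (G) for some $R$ and $c_0$. In Sections 3 and 4, the constants in $\lesssim$ depend only on $c_0$ and on the shape regularity of the mesh.

### 3.1 Vertex spaces

Take polar coordinates $(r,\theta)$ at a vertex $x$, and let $s=\log(R/r)$. Denote the angular intervals of the sectors by $\Theta_i$, and set
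$$\|v\|^2=\sum_i\sigma_i\int_{\Theta_i}v^2\,d\theta,\qquad b(s)=\beta Re^{-s}.$$
In these coordinates the energy near $x$ is
$$\int\Big(\|v_s\|^2+\|v_\theta\|^2+b\sum_E[v]^2\Big)ds,$$
where the sum runs over the edges ending at $x$.

For such an edge, let $\sigma_E$ be the smaller of the two adjacent conductivities, and let $s_E=\log^+(\beta R/\sigma_E)$. At this depth the membrane starts to limit the current. Define
$$\mathcal S=\{0\}\cup\{s_E\}_E,\qquad s_*=\max\mathcal S,\qquad w(s)=1+\operatorname{dist}(s,\mathcal S).$$

Given $0<\mu\le1/20$, construct the nodes
$$s_0=0,\qquad s_{n+1}=s_n+k_n,\qquad k_n=\mu w(s_n),$$
and put $I_n=(s_n,s_{n+1})$ and $J_n=(s_n,s_{n+2})$. Since $w$ is 1-Lipschitz,
$$|J_n|\le3k_n,\qquad |w/w(s_n)-1|\le3\mu\ \text{ on }J_n. \tag{4}$$
Let $n_*$ be the first index with $s_{n_*}\ge s_*+1/\mu$. Then $1\le k_{n_*}\le2$.

Divide each $\Theta_i$ into $\lceil|\Theta_i|/k_n\rceil$ equal intervals. Let $X_n$ consist of the functions of $\theta$ that are continuous and piecewise linear in each sector. The vertex space $W_x$ consists of the functions $v$ that are continuous in $s\ge0$ and satisfy:

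- $v(s_n,\cdot)\in X_n$ and $v$ is affine in $s$ on $I_n$, for $n\le n_*$;
- $v$ is constant in each sector for $s\ge s_{n_*+1}$.

### 3.2 The global space

Choose $V^h$ with element diameters at most $\mu R$. Let $\chi_x=\min\{1,\log^+(R/r)\}$ and $\chi_0=1-\sum_x\chi_x$. Using the partition of unity construction of [16], define
$$V_\mu=\chi_0V^h+\sum_x\chi_xW_x\subset V.$$

We need two regularity estimates for the solution $u$ of (2). Set
$$\mathcal Q=\mathcal P(u)+\beta R^2\|f'\|^2_{L^2(\Gamma)},$$
and let $\mathcal Q_x$ be the contribution of $B_{eR}(x)$ to $\mathcal Q$.

**Lemma 1.** *Let $\Omega^\circ$ be the set of points at distance greater than $R/4$ from all vertices. Then*
$$\sum_i\sigma_i|u_i|^2_{H^2(\Omega_i\cap\Omega^\circ)}+\beta\|[u]'\|^2_{L^2(\Gamma\cap\Omega^\circ)}\lesssim R^{-2}\mathcal Q.$$

*Proof.* Consider a disc of radius $c_0R$ centred in $\Omega^\circ$. Let $v$ be the derivative of $u$ along the side that meets the disc, or in any direction if there is none. In this disc $v$ satisfies (2) with datum $f'$. Testing with $\zeta^2v$, for a cutoff function $\zeta$, gives
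$$\sum_i\sigma_i\int\zeta^2|\nabla v_i|^2+\beta\int_\Gamma\zeta^2[v]^2\le4\sum_i\sigma_i\int|\nabla\zeta|^2v_i^2+\beta\int_\Gamma\zeta^2|f'|^2.$$
Difference quotients justify the computation. The equation $\Delta u_i=0$ controls the remaining second derivative. Summing over a cover of bounded overlap proves the claim. ∎

The same argument on smaller discs shows that $u_i$ is $H^2$ up to the boundary, away from the vertices.

**Lemma 2.** *On each edge $E$ at $x$, let $y_E=[u]-f$ and $z_E=[u]-f|_E(x)$. Then*
$$\int_0^\infty e^{w/2}\,b\sum_E(y_E^2+z_E^2)\,ds\lesssim\mathcal Q_x, \tag{5}$$
$$\int_0^\infty w^2\Big(\|u_{ss}\|^2+\|u_{s\theta}\|^2+\|u_{\theta\theta}\|^2+b\sum_E[u_s]^2\Big)ds\lesssim\mathcal Q_x, \tag{6}$$
$$\int_{s_*}^\infty w^2\big(\|u_s\|^2+\|u_\theta\|^2\big)\,ds\lesssim\mathcal Q_x. \tag{7}$$

*Proof.* A change of variables gives
$$\mathcal Q_x=\int_{-1}^\infty\Big(\|u_s\|^2+\|u_\theta\|^2+b\sum_E\big(y_E^2+e^{2s}f_s^2\big)\Big)ds.$$
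In each sector $u_{\theta\theta}=-u_{ss}$. On $\partial\Omega$ we have $u_\theta=0$, and on either side of an edge
$$\sigma_i|\partial_\theta u_i|=b|y_E|. \tag{8}$$

*The differentiated equation.* Since $b_s=-b$, the function $v=u_s$ satisfies
$$\int\Big((v_s,\phi_s)+(v_\theta,\phi_\theta)+b\sum_E([v]-f_s-y_E)[\phi]\Big)ds=0$$
for $\phi$ compactly supported in $s>-1$. The choice $\phi=\zeta(s)^2v$ and the Cauchy-Schwarz inequality give
$$\int\zeta^2\Big(\|u_{ss}\|^2+\|u_{s\theta}\|^2+b\sum_E[u_s]^2\Big)\le4\int\zeta_s^2\|u_s\|^2+\int\zeta^2b\sum_E(f_s+y_E)^2. \tag{9}$$
Take $\zeta=\min\{1,1+s,T-s\}^+$ and let $T\to\infty$. This proves (6) without the weight $w^2$.

*Decay of the jumps.* For $0<s<s_E$ we have $b=\sigma_Ee^{s_E-s}$. Apply (8) and the trace inequality in $\theta$ on the side with conductivity $\sigma_E$:
$$e^{s_E-s}by_E^2=\sigma_E\,u_\theta^2|_E\lesssim\|u_\theta\|^2+\|u_{\theta\theta}\|^2.$$
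The integral of the right-hand side is $\lesssim\mathcal Q_x$.

For $s>s_E$, write $\xi=s-s_E$. Then $b=b_Ee^{-\xi}$ with $b_E\le\sigma_E$. Let $\eta=\bar u_i-\bar u_j-f$, where the bars denote angular means over the two adjacent sectors. We have
$$b_E|y_E-\eta|^2\lesssim\|u_\theta\|^2,\qquad b_Ee^{-\xi/2}\eta_s^2\lesssim\|u_s\|^2+e^{2s}bf_s^2.$$
Insert these bounds into the one-dimensional Hardy inequality
$$\int_0^\infty e^{-\xi/2}\eta^2\,d\xi\lesssim\int_0^1\eta^2\,d\xi+\int_0^\infty e^{-\xi/2}\eta_s^2\,d\xi,$$
multiplied by $b_E$. The two ranges of $s$ together give
$$\int_0^\infty e^{|s-s_E|/2}by_E^2\,ds\lesssim\mathcal Q_x.$$
Since $w\le1+|s-s_E|$, this proves (5) for $y_E$. The estimate for $z_E$ follows from $w\le1+s$ and
$$|z_E-y_E|^2\le r\|f'\|^2_{L^2(E\cap B_R(x))}.$$

*Weighted second derivatives.* Use (9) with $\zeta=\min\{w,1+s,T-s\}^+$. This function is 1-Lipschitz and tends to $w$ on $s\ge0$ as $T\to\infty$. By (5) and $w^2\lesssim e^{2s}$, the right-hand side is $\lesssim\mathcal Q_x$. This proves (6).

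*The tail.* For $s\ge s_*$ we have $b\le\sigma_Ee^{-(s-s_*)}$ on every edge at $x$. Hence (8) and the Poincaré inequality in $\theta$ give
$$\|u_\theta\|^2\lesssim\|u_{\theta\theta}\|^2+b\sum_Ey_E^2,\qquad\|u_s-\bar u_s\|\lesssim\|u_{s\theta}\|.$$
Integrating the equation over $\Theta_i$ gives $\sigma_i|\Theta_i|\,|\partial_s^2\bar u_i|\le\sum b|y_E|$, where the sum is over the edges of that sector. Since $\partial_s\bar u_i$ is square integrable, we may integrate from infinity and obtain
$$\sigma_i|\partial_s\bar u_i(s)|^2\lesssim\frac{b(s)}{\sigma_i}\sum\int_s^\infty by_E^2\lesssim e^{-(s-s_*)}\mathcal Q_x.$$
Estimate (7) now follows from (5) and (6). ∎

## 4 Theoretical error bounds

**Theorem 1.** *Assume (G), let $f\in H^1(E)$ on every edge, and let $0<\mu\le1/20$. The Galerkin solution $u_\mu\in V_\mu$ of (2) satisfies*
$$\mathcal E(u-u_\mu)\le C\mu^2\big(\mathcal P(u)+\beta R^2\|f'\|^2_{L^2(\Gamma)}\big).$$
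*Moreover, with $\sigma_m=\min_i\sigma_i$,*
$$\dim W_x\le C\Big(\mu^{-2}+\mu^{-1}\log\big(2+\log^+(\beta R/\sigma_m)\big)\Big).$$
*The constant $C$ depends only on $c_0$ and on the shape regularity of the mesh.*

**Remark 2.** Since $\mathcal P(u)\le\mathcal P(0)$, the transmembrane voltage satisfies
$$\|[u-u_\mu]\|_{L^2(\Gamma)}\lesssim\mu\big(\|f\|_{L^2(\Gamma)}+R\|f'\|_{L^2(\Gamma)}\big).$$
If $f$ is constant on each edge, (3) shows that $\min\mathcal P$ is computed with relative error $O(\mu^2)$.

*Proof.* We build an approximation at each vertex and then combine the pieces.

*Interpolation at a vertex.* For a Hilbert space valued function $v(s)$, let $v^n$ be the value at $s_n$ of its $L^2(I_n)$ projection onto affine functions. With the hat functions $\varphi_n(s)$, put $Sv=\sum_{n\ge0}\varphi_nv^n$. This is the Scott-Zhang operator [17]. It reproduces affine functions, and $k_n|v^n|^2\lesssim\int_{I_n}|v|^2$. By (4) and scaling,
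$$\int_{I_n}|v-Sv|^2\lesssim\min\Big\{\int_{J_n}|v|^2,\ k_n^2\int_{J_n}|v_s|^2\Big\},\qquad\int_{I_n}|(v-Sv)_s|^2\lesssim k_n^2\int_{J_n}|v_{ss}|^2. \tag{10}$$

Let $\Pi_n$ be nodal interpolation into $X_n$, and set $Iu=\sum_n\varphi_n\Pi_nu^n$. The angular spacing is at most $k_n$, so
$$\|u^n-\Pi_nu^n\|+k_n\|(u^n-\Pi_nu^n)_\theta\|\lesssim k_n^2\|u^n_{\theta\theta}\|.$$
For $\varepsilon=u-Iu$, it follows that
$$\int_{I_n}\big(\|\varepsilon_s\|^2+\|\varepsilon_\theta\|^2\big)\lesssim k_n^2\int_{J_n}\big(\|u_{ss}\|^2+\|u_{s\theta}\|^2+\|u_{\theta\theta}\|^2\big).$$
By (4) and (6), the sum over $n$ is $\lesssim\mu^2\mathcal Q_x$. The same estimates give $\int_0^1\|\varepsilon\|^2\lesssim\mu^2\mathcal Q_x$.

*Jump terms.* The operator $\Pi_n$ preserves the values at the ends of each sector. Therefore $[\varepsilon]=z_E-Sz_E$. On $J_n$, the coefficient $b$ varies by a factor of at most $e^{3k_n}$. If $k_n\le1$, then (10) gives
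$$\int_{I_n}b[\varepsilon]^2\lesssim\mu^2\int_{J_n}w^2b[u_s]^2.$$
If $k_n>1$, then (4) and $\mu\le1/20$ imply $3k_n\le w/2-1/(4\mu)$ on $J_n$. In this case
$$\int_{I_n}b[\varepsilon]^2\lesssim e^{3k_n}\int_{J_n}bz_E^2\lesssim\mu^2\int_{J_n}e^{w/2}bz_E^2.$$
By (5) and (6), the sum over $n$ is again $\lesssim\mu^2\mathcal Q_x$.

*Truncation.* For $s\ge s_{n_*}$ we have $w\ge1/\mu$. Thus (5) and (7) give
$$\mathcal T:=\int_{s_{n_*}}^\infty\Big(\|u_s\|^2+\|u_\theta\|^2+b\sum_Ez_E^2\Big)ds\lesssim\mu^2\mathcal Q_x.$$
Let $a=Iu(s_{n_*},\cdot)$, and let $\bar a$ be its mean in each sector. Define $v_x\in W_x$ to be $Iu$ for $s\le s_{n_*}$, and $\bar a+\varphi_{n_*}(a-\bar a)$ afterwards. Since $1\le k_{n_*}\le2$,
$$\|a_\theta\|^2+b(s_{n_*})\sum_E\big([a]-f|_E(x)\big)^2\lesssim\mathcal T.$$
Beyond $s_{n_*}$, the gradient energy of $v_x$ is $\lesssim\|a_\theta\|^2$, and $|[v_x]-[a]|^2\lesssim\|a_\theta\|^2/\sigma_E$. Also $\int_{s_{n_*}}^\infty b=b(s_{n_*})\le\sigma_E$. The energy of $u-v_x$ in this region is therefore $\lesssim\mathcal T$. Altogether,
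$$\mathcal E\big(\chi_x(u-v_x)\big)\lesssim\mu^2\mathcal Q_x.$$

*Global approximation.* Every element that meets the support of $\chi_0$ stays farther than $R/4$ from the vertices. Let $v_0\in V^h$ interpolate $u$ on these elements. Because the meshes match, $[v_0]$ interpolates $[u]$ there. Lemma 1, standard interpolation estimates and $|\nabla\chi_0|\lesssim1/R$ give
$$\mathcal E\big(\chi_0(u-v_0)\big)\lesssim\mu^2\mathcal Q.$$
The functions $\chi_x$ have disjoint supports, and $\sum_x\mathcal Q_x\le\mathcal Q$. The error bound follows by taking $v=\chi_0v_0+\sum_x\chi_xv_x$ in (3).

*Dimension.* By (4),
$$\dim W_x\lesssim\sum_{n\le n_*}\Big(1+\frac1{k_n}\Big)\lesssim\int_0^{s_{n_*+1}}\Big(\frac1{\mu w}+\frac1{\mu^2w^2}\Big)ds.$$
The set $\mathcal S$ has boundedly many points, and $s_{n_*+1}\le s_*+1/\mu+4$. The integral is therefore $\lesssim\mu^{-1}\log(2+s_*)+\mu^{-2}$. ∎

## 5 An application to the EMI checkerboard

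### 5.1 Continuous and discrete conductance

Let $\Omega$ be a torus of $2\times2$ rectangular cells of width $H_1$ and height $H_2$, and put $H=\min\{H_1,H_2\}$. *Strong* cells of conductivity $\sigma$ alternate with *weak* cells of conductivity $\sigma^\star\le\sigma$. In this section the constants may depend on $H_1/H_2$, and $\simeq$ denotes a two-sided bound.

Orient the vertical edges from left to right. Set $f=1$ on them and $f=0$ on the horizontal edges, and define
$$\Sigma=\tfrac14\min_V\mathcal P,\qquad\Sigma_h=\tfrac14\min_{V^h}\mathcal P.$$
Here $V^h$ consists of bilinear elements on squares of side $h$. We write $\Sigma_0=\Sigma$.

Extend $u$ periodically and put $U=u+l$ in column $l$. Then $\mathcal P(u)=\mathcal E(U)$ on one period. Thus $\Sigma$ is the power dissipated per cell under a mean potential drop of one per cell, and the horizontal effective conductivity is $\Sigma H_1/H_2$.

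Introduce
$$\ell=\frac{\sigma^\star}\beta,\qquad Z=\sqrt{\sigma\sigma^\star},\qquad\lambda=\frac4\pi\sqrt{\frac{\sigma^\star}\sigma},\qquad Y(g,L)=Z\,\frac{g+Z\tanh\lambda L}{Z+g\tanh\lambda L}.$$
The last quantity is the conductance of a transmission line of length $L$ terminated by a conductance $g$.

**Theorem 2.** *Let $0<\sigma^\star\le\sigma$, $\beta>0$ and $0\le h\le H/8$. Set*
$$L_h=\log\Big(1+\frac H{h+\ell}\Big),\qquad Y_h=Y\Big(\frac{\beta h}{\sqrt{12}},\,L_h\Big).$$
*Then, with constants depending only on $H_1/H_2$,*
$$\Sigma_h\simeq Y_h,\qquad|\Sigma_h-Y_h|\lesssim\sigma^\star+\frac{Y_h^2}\sigma+\frac hH\,Y_h.$$

**Remark 3.** Since $Z\tanh\lambda L\le Y(g,L)\le Z\coth\lambda L$, the relative remainder is $O(\sqrt{\sigma^\star/\sigma}+1/L_h)$. For $h=0$ we have $Y_0\le Z$, which gives the formula in the Introduction. For $h>0$, the terminal conductance is that of a junction of width $h/\sqrt{12}$ between the two strong cells.

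*Proof.* *Large membrane resistance.* Testing with $u=0$, and applying the Cauchy-Schwarz inequality along horizontal lines, gives
$$\frac{\sigma^\star H_2}{H_1+\ell}\le\Sigma\le\Sigma_h\le\beta H_2.$$
If $\ell>H/8$, both $\Sigma_h$ and $Y_h$ are comparable to $\sigma^\star H/\ell\le8\sigma^\star$, and the theorem follows. Assume from now on that $\ell\le H/8$.

*The radial problem.* Let $p=\pi\sigma/4$ and $q=4\sigma^\star/\pi$. Let $D$ be the multiple of $Z\cosh\lambda(L-s)+g\sinh\lambda(L-s)$ with $D(0)=1$. It is positive, convex and nonincreasing on $[0,L]$. With $Y=Y(g,L)$, it satisfies
$$pD''=qD,\qquad-pD'(0)=Y,\qquad-pD'(L)=gD(L).$$
For every $m\in H^1(0,L)$, integration by parts gives
$$Ym(0)=\int_0^L(pD'm'+qDm)\,ds+gD(L)m(L). \tag{11}$$
In particular,
$$Y=\int_0^L(pD'^2+qD^2)\,ds+gD(L)^2. \tag{12}$$

Put $r_0=H/4$ and $\rho=\max\{h,\ell\}$. We work with
$$L=\log(r_0/\rho)\ge\log2,\qquad g=\begin{cases}0,&h\le\ell,\\ \beta h/\sqrt{12},&h>\ell.\end{cases}$$
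Then $\sigma^\star\lesssim Y\lesssim\sigma$, so
$$\mathcal R:=\sigma^\star+Y^2/\sigma+Yh/H\lesssim Y.$$
We have $0\le L_h-L\lesssim1$ and $|g-\beta h/\sqrt{12}|\le\sigma^\star$. The formula for $Y$, together with $\partial_LY=q-Y^2/p$ and $0\le\partial_gY\le1$, shows that $Y_h\simeq Y$ and $|Y_h-Y|\lesssim\mathcal R$. It therefore suffices to prove
$$\frac{Y^2}{Y+C\mathcal R}\le\Sigma_h\le Y+C\mathcal R. \tag{13}$$

*The edge mass matrix.* For $h>\ell$, let $K=\lfloor r_0/h\rfloor$ and $\omega=2-\sqrt3$. Define piecewise linear functions $\psi$ and $\delta$ on $[0,Kh]$ by
$$\psi(kh)=(-\omega)^k\ \ (k<K),\qquad\psi(Kh)=0,\qquad\delta(kh)=\frac{\sqrt{12}}h\,\frac{(-\omega)^k+(-\omega)^{2K-k}}{1-\omega^{2K}},$$
and extend them by zero. Since $\omega^2-4\omega+1=0$, multiplication by the mass matrix shows that $\int y\delta=y(0)$ for every continuous piecewise linear $y$ on this grid. Using $\omega^{2K}\lesssim h/H$, we obtain
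$$\int\psi^2\le\frac h{\sqrt{12}}\Big(1+\frac{Ch}H\Big),\qquad\int\delta^2=\delta(0)\le\frac{\sqrt{12}}h\Big(1+\frac{Ch}H\Big),\qquad\int|\delta|\lesssim1. \tag{14}$$

*Upper bound.* Consider a vertex between columns $l$ and $l+1$, and put $s=\log(r_0/r)$. Let $\Phi(\theta)$ be continuous, equal to $1$ in the right strong sector, equal to $-1$ in the left one, and affine in the weak sectors. Set
$$U=l+\tfrac12+\tfrac12D(s)\Phi(\theta)\qquad\text{for }\rho\le r\le r_0.$$
For $r<\rho$, replace $D(s)$ by $D(L)$ in the strong sectors and by $D(L)r/\rho$ in the weak ones. Outside the discs $B_{r_0}(x)$, let $U$ equal the column index in strong cells. Extend it into the rest of each weak cell without jumps and with Lipschitz constant $\lesssim1/H$.

At each vertex, the radial derivatives in the strong sectors contribute $\int pD'^2$. The angular derivatives in the weak annular sectors contribute $\int qD^2$. All other gradient terms are $\lesssim\sigma^\star(1+Y/\sigma)\lesssim\sigma^\star$. The jumps have modulus $\frac12D(L)(1-r/\rho)^+$.

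If $h>0$, take the nodal interpolant of $U$ in each cell. Put $A=Y/\sigma$ in strong cells and $A=1$ in weak cells. Since $|D'|+|D''|\lesssim Y/\sigma$, in the annulus we have
$$|\nabla U|\lesssim A/r,\qquad|\nabla^2U|\lesssim A/r^2.$$
On the elements contained in the annulus, interpolation changes the Dirichlet integral by at most $CA^2\int_\rho^\infty hr^{-2}dr\lesssim A^2$. The remaining elements lie in regions of area $O(\rho^2)$ or $O(H^2)$, where the Lipschitz constant is $O(A/\rho)$ or $O(A/H)$, respectively. They also contribute $O(A^2)$. Interpolation thus adds at most $C(Y^2/\sigma+\sigma^\star)$ to the gradient energy.

If $h\le\ell$, the jump energy is $\lesssim\beta\ell=\sigma^\star$. If $h>\ell$, the interpolated jumps vanish at all nodes except the vertices. We then modify the weak-cell values along the four edges at each vertex, so that the jumps become $\pm\frac12D(L)\psi$. The change at node $k\ge1$ is at most $\omega^k$, and the gradients in the weak cells are $O(1/h)$. The gradient energy therefore changes by $O(\sigma^\star)$. By (14), the jump energy per vertex is at most $gD(L)^2(1+Ch/H)$.

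There is one vertex per cell, so (12) gives the upper bound in (13).

*Lower bound.* Let $U$ be any admissible potential. For a strong cell, take the mean of $U$ over its part outside the discs $B_{r_0}(x)$. Let $c_x$ be the difference of these means between the right and left strong cells at $x$. Periodicity gives
$$\sum_xc_x=4. \tag{15}$$

Let $m(s)$ be the corresponding difference of angular means over the two strong sectors. The Cauchy-Schwarz inequality gives
$$pm'^2\le\sigma\int_{\rm strong}U_s^2\,d\theta.$$
There are two circular paths from one strong sector to the other. Averaging the increments of $U$ along them, we write $m=m_1+m_2+m_3$, where
$$m_1=\tfrac12\int_{\rm weak}\pm U_\theta\,d\theta,\qquad m_2=\tfrac12\sum_E\pm[U].$$
The term $m_3$ collects the differences between means and end values in the strong sectors. These terms satisfy
$$qm_1^2\le\sigma^\star\int_{\rm weak}U_\theta^2\,d\theta,\qquad m_2^2\le\sum_E[U]^2,\qquad m_3^2\lesssim\int_{\rm strong}U_\theta^2\,d\theta.$$

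Suppose that $g>0$, so that $U$ is discrete and $\rho=h$. Each weak cell has a single value at $x$. Consequently $m_2|_{r=0}$ equals the difference of the two strong-cell values at $x$. This identity is the source of the leakage. It gives
$$m(L)=\int_0^{r_0}m_2\,\delta\,dr+m_4,\qquad m_4^2\lesssim\int_{{\rm strong}\,\cap B_h(x)}|\nabla U|^2,$$
where the last bound holds because $U$ is bilinear in each quarter of $B_h(x)$. If $g=0$, the terms involving $\delta$ and $m_4$ below are absent.

Finally, write $c_x=m(0)+m_5$. By the trace and Poincaré inequalities, $\sum_xm_5^2$ is bounded by a constant times the Dirichlet integral over the strong cells outside the discs.

Set $j(r)=(qD/r)\mathbf 1_{r>\rho}+gD(L)\delta(r)$. Equations (11) and (15) yield
$$4Y=\sum_x\Big\{\int_0^L(pD'm'+qDm_1+qDm_3)\,ds+\int_0^{r_0}jm_2\,dr+gD(L)m_4+Ym_5\Big\}.$$
The six terms are controlled by disjoint parts of $\mathcal E(U)$. The Cauchy-Schwarz inequality gives $16Y^2\le4\mathcal W\,\mathcal E(U)$, where
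$$\mathcal W=\int_0^L(pD'^2+qD^2)+\frac1\beta\int_0^{r_0}j^2+\frac C\sigma\Big(\int_0^Lq^2D^2+g^2D(L)^2+Y^2\Big).$$
The last term is $\lesssim\mathcal R$, since $\int q^2D^2\le qY$ and $gD(L)\le Y$. By (14),
$$\frac1\beta\int j^2\le\frac{q^2+Cqg}{\beta\rho}+\frac{g^2D(L)^2}\beta\int\delta^2\le C\sigma^\star+gD(L)^2\Big(1+\frac{Ch}H\Big).$$
Hence $\mathcal W\le Y+C\mathcal R$ by (12), which completes the proof of (13). ∎

### 5.2 Dependence on the mesh and on the conductivities

**Corollary 1.** *Under the assumptions of Theorem 2, with $h>0$,*
$$\Sigma\simeq\min\Big\{\sqrt{\sigma\sigma^\star},\ \sigma^\star\log\Big(1+\frac H\ell\Big)\Big\},\qquad\Sigma_h\simeq\Sigma+\min\Big\{\beta h,\ \frac\sigma{\log(1+H/h)}\Big\}.$$
*In particular, $\Sigma_h/\Sigma\to\infty$ as $\sigma^\star\to0$ with the other parameters fixed.*

*Proof.* The first estimate follows from $\tanh z\simeq\min\{1,z\}$. For the second, put $T=\tanh\lambda L_h$. Then
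$$Y_h\simeq ZT+\min\{\beta h,Z/T\},\qquad Z/T\simeq ZT+\sigma/L_h.$$
Since $ZT\lesssim\Sigma\le\Sigma_h$, we obtain $\Sigma_h\simeq\Sigma+\min\{\beta h,\sigma/L_h\}$. If $h>\ell$, then $L_h\simeq\log(1+H/h)$. If $h\le\ell$, then $\beta h\le\sigma^\star\min\{1,H/\ell\}\lesssim\Sigma$, so either minimum is absorbed by $\Sigma$. ∎

For example, $H/h=8$, $\sigma^\star=10^{-4}\sigma$ and $\beta h=\sigma$ give leading terms $Y_0\approx0.0014\,\sigma$ and $Y_h\approx0.16\,\sigma$. The resolution and the contrast are those of the checkerboard test in [1], while the value of $\beta h$ is our choice.

**Corollary 2.** *On the checkerboard, $V_\mu$ approximates $\Sigma$ with relative error $O(\mu^2)$. With a uniform background mesh, it has*
$$O\big(\mu^{-2}+\mu^{-1}\log(2+\log^+(H/\ell))\big)$$
*unknowns. By contrast, suppose that $\sigma\ge\beta H$ and that linear elements on a matching shape-regular mesh of $M$ triangles give a conductance at most $2\Sigma$. Then $M\gtrsim\log(H/\ell)$, with a constant depending also on the shape regularity.*

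*Proof.* The first assertion follows from Theorem 1 and (3), since $f'=0$.

For the second, some triangle has diameter at least $H/\sqrt M$, and adjacent triangles have comparable diameters. Thus $h_{\min}\ge e^{-CM}H$. Each $c_x$ in (15) is the sum of two jumps at $x$ and two differences between a vertex value and a mean in a strong cell. Inverse inequalities give
$$1\lesssim\Big(\frac1{\beta h_{\min}}+\frac{H^2}{\sigma h_{\min}^2}\Big)\mathcal E(U)\le\frac{e^{CM}}{\beta H}\,\mathcal E(U).$$
For the discrete minimizer, Corollary 1 gives $\mathcal E(U)\le8\Sigma\lesssim\sigma^\star\sqrt{H/\ell}$. Since $\beta H=\sigma^\star H/\ell$, it follows that $\sqrt{H/\ell}\le e^{CM}$. ∎

### 5.3 A correction without additional unknowns

On the checkerboard, the leakage can also be corrected within $V^h$. Suppose that $\ell<h\le H/8$. Omit from the jump integral the mesh segments that touch a vertex. At each vertex add the term
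$$g^\star\big(U_+(x)-U_-(x)\big)^2,\qquad g^\star=Z\tanh\big(\lambda\log(h/\ell)\big),$$
where $U_\pm(x)$ are the two strong-cell values. Let $\widetilde\Sigma_h$ be the resulting conductance.

**Corollary 3.** *For $\ell<h\le H/8$, we have $\widetilde\Sigma_h\simeq\Sigma$ and $|\widetilde\Sigma_h-\Sigma|\lesssim\sigma^\star$.*

*Proof.* Repeat the proof of (13) with $g=g^\star$ and $L=\log(r_0/h)$. For the upper bound, use the unmodified interpolant. Its jumps lie on the omitted segments, and the added term equals $gD(L)^2$.

For the lower bound, write $m(L)=U_+(x)-U_-(x)+m_4$ and control the difference by the added term. This contributes $gD(L)^2$ to $\mathcal W$, and $j$ is now supported in $r>h$.

Estimate (14) is no longer used, so (13) holds with $\mathcal R=\sigma^\star+Y^2/\sigma$. The addition formula for $\tanh$ gives
$$Y(g^\star,L)=Z\tanh\big(\lambda\log(r_0/\ell)\big)\le Z.$$
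Hence $\mathcal R\le2\sigma^\star$, and $Y$ is the value that appears in (13) for the continuous problem. ∎

## 6 Conclusions

The standard composite DG method transmits current through the cross points of a checkerboard as if each were a junction of width $h/\sqrt{12}$. At high contrast this current can dominate the physical one, so stable iteration counts do not guarantee an accurate conductance. A local correction reduces the conductance error to $O(\sigma^\star)$. On general polygonal tissues, the log-polar vertex spaces give first-order convergence uniformly in the conductivities and the time step.

These results concern a single time step or a steady state, in two dimensions and with exact integration. We have not tested them numerically. Uniform estimates over many time steps, the extension to three dimensions, and GDSW preconditioners for $V_\mu$ remain open.
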